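# The Bayes-optimal budget for top-κ selection among many alternatives with random pairwise means

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many noisy pairwise comparisons a Bayes-optimal policy needs in order to select the $\kappa$ alternatives of highest Borda score out of $K$. Suppose that the pairs are a priori independent and identically distributed, with a symmetric prior, bounded means and sub-Gaussian noise, and that $\kappa\le K^{1/2-\varepsilon}$. As $K\to\infty$, the least budget giving a fixed probability $p\in(0,1)$ of correct selection is asymptotic to

$$\binom K2\,\gamma\!\left(\frac{-\log(1-p^{1/\kappa})}{\log K}\right).$$

Here $\gamma(t)$ is the least expected number of samples that removes a fraction $t$ of the prior variance of a single pair. Simple screening procedures attain this budget. In a uniformly random tournament without noise, finding the top $K^a$ players takes a fraction $a$ of all games, for every $0<a<1$. For a Gaussian model with weak latent qualities and $\kappa=K^{a+o(1)}$, we find the exact constant when $0<a<1/2$, and show that a larger growth rate takes over when $1/2<a<1$.

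*Keywords:* Preference learning, ranking and selection, Bayesian sequential sampling, subset selection, random tournaments

## 1. Introduction

Choosing the best few members of a large population is a basic step in evolutionary algorithms, in the evaluation of game-playing agents and in preference elicitation. Often the members can only be tested against each other. The natural measure of quality is then the Borda score, the sum of an alternative's expected results against all opponents. This score is meaningful even when the results are cyclic.

Groves and Branke (2019) asked which pair to sample next so as to maximise the probability of correct selection (PCS) within a budget. They proposed two Bayesian heuristics, POCBAm and PKG, proved consistency results, and showed that look-ahead on a single pair can stall. Their hardest benchmark was an *unstructured* model, in which all winning probabilities are drawn independently and uniformly. They measured performance by the budget saved relative to uniform allocation. This leaves open how much an optimal policy could save, and what such a policy looks like. An exact answer would require solving a dynamic program with one coordinate for every pair.

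We solve this problem to first order when the number of alternatives is large. The following heuristic explains the answer. Scale the scores to have unit prior variance, so that the $\kappa$-th score is close to $\sqrt{2\log(K/\kappa)}$. Suppose that sampling has revealed a fraction $t$ of the variance of each score. Then about $K(\kappa/K)^{1/(1-t)}$ alternatives look ordinary but in fact belong to the top set. This number falls below one at $t=\log\kappa/\log K$. The cost of selection should therefore be the cost of revealing that fraction of the variance, which is a question about one pair.

The paper makes three contributions.

1. For i.i.d. symmetric priors with bounded means and sub-Gaussian noise, and for $\kappa\le K^{1/2-\varepsilon}$, we prove that the Bayes-optimal budget is given by the formula in the abstract (Theorem 1). The lower bound covers all adaptive policies. For fixed $\kappa$ we obtain the whole limiting curve of PCS against budget.
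2. We give procedures that attain this budget. In the unstructured benchmark with $\kappa$ fixed, they succeed with high probability while leaving almost every pair unsampled. No fixed number of round robins succeeds there.
3. Groves and Branke proposed exploiting the correlation created by an underlying quality of each alternative. We compute its value in a Gaussian model in which the variance of the qualities tends to zero and $\kappa$ grows as a power of $K$. In that model we also locate a phase transition at $\kappa=\sqrt K$ (Theorem 2).

Section 2 defines the problem and Section 3 reviews earlier work. Section 4 presents the procedures and proves their optimality. Section 5 treats particular scoring models, and Section 6 concludes. Two proofs are placed in the Appendix.

## 2. Problem Definition

There are $K$ alternatives. Write $n=K-1$ and $N=\binom K2$, so that $N$ samples make one round robin. Each pair $i<j$ has an unknown outcome distribution $\Theta_{ij}$ with mean $\mu_{ij}$. Given these distributions, all samples are independent. An outcome $X$ for $i$ against $j$ counts as $-X$ for $j$ against $i$, and wins and losses are coded as $\pm1$. The Borda score is

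$$S_i=\sum_{j\ne i}\mu_{ij}.$$

A set of $\kappa$ alternatives is *correct* if no alternative outside it has a higher score than one inside it.

A policy with budget $T$ knows the prior, takes at most $T$ samples sequentially, and returns a set. It may randomise. Let $\mathrm{PCS}^*(T)$ be the supremum, over such policies, of the probability of a correct set, averaged over the prior. Let $T^*(p)$ be the least $T$ with $\mathrm{PCS}^*(T)\ge p$.

**Definition 2.1. Unstructured prior.** The $\Theta_{ij}$, $i<j$, are independent copies of a random distribution $\Theta$ with mean $\mu$. Its law does not depend on $K$ and satisfies three conditions:

- it is invariant under changing the sign of the outcomes;
- $|\mu|\le1$ and $s^2:=\mathbb E\mu^2>0$;
- $\mathbb E[e^{\lambda(X-\mu)}\mid\Theta]\le e^{\sigma^2\lambda^2/2}$ for some constant $\sigma$ and all real $\lambda$.

Comparisons are *noise-free* if $X=\mu$.

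**Definition 2.2. Revelation cost.** For a single pair let $m_k=\mathbb E[\mu\mid X_1,\dots,X_k]$. A *one-pair rule* is a bounded, possibly randomised stopping time $\nu\ge0$. It *reveals* the fraction $\mathbb Em_\nu^2/s^2$ of the variance, at cost $\mathbb E\nu$. For $0\le t<1$, put

$$\gamma(t)=\inf\{\mathbb E\nu:\ \mathbb Em_\nu^2\ge ts^2\}.$$

The function $\gamma$ is finite because $m_k\to\mu$ in $L^2$. It is nondecreasing, it vanishes at $0$, and it is convex because rules can be mixed. Also $\gamma(t)\ge t$, since $\mathbb Em_\nu^2\le s^2\,\mathbb P(\nu\ge1)$. Hence

$$\gamma_0:=\lim_{t\downarrow0}\gamma(t)/t\in[1,\infty),\qquad \gamma(t)\ge\gamma_0t.$$

Moreover $\gamma$ is Lipschitz on $[0,1-\varepsilon]$, and so

$$|\gamma(t')-\gamma(t)|\le C_\varepsilon\,\gamma(t)\,|t'/t-1|\qquad(0<t,t'\le1-\varepsilon).\tag{2.1}$$

All limits are taken as $K\to\infty$, and "whp" means with probability tending to one. Constants may depend on the prior and on fixed parameters. We write $\bar\Phi$ for the standard normal upper tail.

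## 3. Related Work

### 3.1. Static Sampling

Shah and Wainwright (2018) show that counting wins is minimax optimal, up to constants, for top-$\kappa$ selection from randomly scheduled comparisons. The highest scores of a complete round robin among equal players have been studied since Huber (1963), who used the negative dependence between scores. Malinovsky and Rinott (2023) give a recent account. We use the same dependence under the posterior of an adaptive policy.

### 3.2. Active Sampling

Heckel et al. (2019) race alternatives against random opponents. They prove near-optimality among procedures that are reliable on every matrix, when winning probabilities are bounded away from $0$ and $1$. At the score gaps typical of an unstructured prior, their upper bound is at least of order $K^2$, even for $\kappa=1$. Sharper bandit algorithms (Simchowitz et al., 2017; Chen et al., 2017) suggest the order $K^2\log(2\kappa)/\log K$. They do not determine constants, and their lower bounds do not cover a policy that knows the prior and chooses its opponents.

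Exact constants for pairwise selection are known when $K$ is fixed and the error probability tends to zero (Wang et al., 2021; Xiao et al., 2023; Goldberger and Rudi, 2026). For independent alternatives, see Frazier et al. (2008) and Atsidakou et al. (2022) on the Bayesian problem, and Li et al. (2023) on large $K$. Without noise, finding an alternative of maximum score takes $\Omega(K^2)$ queries in the worst case, even with randomisation (Gutin et al., 2018; Mande et al., 2023).

The closest work in technique concerns sequential sparse recovery. Following Posner (1963), Malloy and Nowak (2014) run one sequential probability ratio test (Wald, 1947) per coordinate. They show that $\kappa$ planted signals among independent coordinates cost about $(\log\kappa)/D$ samples per coordinate, where $D$ is a Kullback–Leibler divergence. Our bankroll below is such a test, and our filter is a form of their sequential thresholding. In our problem, however, nothing is planted, each sample is shared by two alternatives, and each score is a finite sum of unknown terms.

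We also borrow the race of Even-Dar et al. (2006), and the idea of decoupling a budget constraint by a price per sample (Whittle, 1988).

## 4. Algorithm Details

Throughout this section the prior is unstructured. Let $\mathcal F$ be the information held by a policy at a given stage, and let $m_{ij}=\mathbb E[\mu_{ij}\mid\mathcal F]$. The likelihood factorises over pairs however the samples were chosen. Given $\mathcal F$, the pairs are therefore independent, and each has the posterior determined by its own samples. Put

$$Z_i=\frac{S_i}{s\sqrt n},\qquad Y_i=\frac1{s\sqrt n}\sum_{j\ne i}m_{ij},\qquad r_i=\frac1{s^2n}\sum_{j\ne i}m_{ij}^2,\qquad z=\sqrt{2\log K}.$$

Thus $Z_i$ is the standardised score, $Y_i$ is its posterior mean, and $r_i$ measures how much of its variance has been revealed. Let $Z_{(k)}$ be the $k$-th largest score. Skew-symmetry gives $\sum_iY_i=0$.

Our procedures first reduce the field to a set $A$ of $o(K)$ alternatives, which uses almost the whole budget. They then find the best $\kappa$ members of $A$.

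### 4.1. Screening

For fixed $\kappa$, each alternative receives a bankroll. Every match moves money between the two players and charges both a fee.

**Bankroll Screening**

- **INPUT:** a stake $c>0$, and a one-pair rule $\nu$ revealing a fraction $\rho>0$.
- **INITIALIZE:** bankrolls $W_i=c$, match counts $k_i=0$, and the cap $d=\lceil Kz^{-3/2}\rceil$. Call $i$ *active* while $W_i>0$ and $k_i<d$.
- **WHILE** two active alternatives $i,j$ have not met:
  - apply $\nu$ to the pair, obtaining $m_{ij}$;
  - move $zm_{ij}/(s\sqrt n)$ from $W_j$ to $W_i$;
  - subtract $z^2\rho/(2n)$ from both bankrolls, and add one to $k_i$ and $k_j$.
- **RETURN** $A=\{i:W_i>0\}$.

The order of the matches is arbitrary. The transfers sum to zero, so the fees alone limit the number of matches.

For $\kappa\to\infty$ a single pass suffices. Put $t=\log\kappa/\log K$ and $\omega=(\log\kappa)^{1/4}$, and fix a small $\eta>0$. **One-pass Screening** applies to every pair a nearly cheapest rule revealing the fraction $(1+\eta)t$. Such a rule may skip the pair at random. The procedure returns $A=\{i:Y_i>\omega\sqrt t\}$.

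### 4.2. Finishing

A *probe* of $i$ is a fresh sample against a uniformly random opponent, multiplied by $\sqrt n/s$. Given all the $\Theta_{ij}$, it is an unbiased estimate of $Z_i$, and

$$\mathbb P(\text{the average of }k\text{ probes errs by more than }g)\le2e^{-kg^2/V},\tag{4.1}$$

where $V=2(1+\sigma^2)n/s^2$.

**Finishing Procedure**

- **INPUT:** the set $A$. Put $\alpha=\max\{|A|/K,\,1/\log K\}$ and $x_0=\sqrt{\log(K/\kappa)}$.
- **FILTER:** for $k=1,\dots,\lceil2\log_2K\rceil$, probe each remaining alternative $\lceil kK\alpha^{-1/2}\log(2\kappa)/\log K\rceil$ times. Drop it if its average in this round is below $3x_0/4$. Let $B$ be the set that remains.
- If comparisons are noise-free, sample every pair meeting $B$ and **RETURN** the best $\kappa$ members of $B$.
- **RACE** on $B$: in round $k=1,2,\dots$, with $\kappa'$ places unfilled, estimate each undecided score from $\lceil3\cdot4^kV\log K\rceil$ probes.
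  - Accept those exceeding the $(\kappa'+1)$-th largest estimate by more than $2^{1-k}$.
  - Reject those below the $\kappa'$-th largest estimate by more than $2^{1-k}$.
- **RETURN** the selection once $\kappa'$ is zero or equals the number still undecided.

**Proposition 1.** *Suppose that $\kappa\le K^{1/2-\varepsilon}$, or that comparisons are noise-free and $\kappa\le K^{1-\varepsilon}$. Let $A$ result from any earlier sampling, with $|A|=o(K)$ whp. Then whp the following holds: if $A$ contains a correct set, the Finishing Procedure returns a correct set after $o(K^2\log(2\kappa)/\log K)$ further samples.*

The proof is in Appendix A.

### 4.3. Asymptotic Optimality

**Theorem 1.** *Fix an unstructured prior and $\varepsilon>0$.*

*(a) If $\kappa$ and $c>0$ are fixed and $T\sim c\gamma_0N/\log K$, then*

$$\mathrm{PCS}^*(T)\to(1-e^{-c})^\kappa.$$

*(b) Let $\kappa\to\infty$ with $\kappa\le K^{1-\varepsilon}$. Put $t=\log\kappa/\log K$ and fix $\eta>0$.*

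- *If $T\le(1-\eta)N\gamma(t)$, then $\mathrm{PCS}^*(T)\to0$.*
- *If $T\ge(1+\eta)N\gamma(t)$, and either $\kappa\le K^{1/2-\varepsilon}$ or comparisons are noise-free, then $\mathrm{PCS}^*(T)\to1$.*

*Consequently, for fixed $p\in(0,1)$ and uniformly over $1\le\kappa\le K^{1/2-\varepsilon}$,*

$$T^*(p)\sim N\,\gamma\!\left(\frac{-\log(1-p^{1/\kappa})}{\log K}\right).\tag{4.2}$$

The proof rests on three lemmas, each valid for an arbitrary sequence of policies. The first limits how much variance a budget can reveal. Let $\bar r=K^{-1}\sum_ir_i$.

**Lemma 1.** *If $0<t\le1-\varepsilon$ and the budget is $T\le N\gamma(t)$, then $\bar r\le t+O_P(1/K)$ and $\mathbb E[K^{-1}\sum_iY_i^2]=\mathbb E\bar r\le t$.*

*Proof.* Let $1/\beta$ be a subgradient of $\gamma$ at $t$. Then $0<\beta\le1$, and every one-pair rule satisfies

$$\mathbb Em_\nu^2/s^2-\beta\,\mathbb E\nu\le t-\beta\gamma(t).$$

For a history $h$ of one pair, let $J(h)$ be the supremum, over bounded continuations, of the expected final $m^2/s^2$ minus $\beta$ times the expected number of further samples. Then $m(h)^2/s^2\le J(h)\le1/s^2$ and $J(\emptyset)\le t-\beta\gamma(t)$. By Bellman's inequality, one more sample raises $J$ by at most $\beta$ in conditional expectation.

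Under any policy, the sum of $J$ over all pairs, minus $\beta$ times the number of samples taken, is therefore a supermartingale with bounded increments. Its martingale part $M$ has mean zero and final variance $O(T)=O(N)$. At the end,

$$N\bar r=\sum_{i<j}m_{ij}^2/s^2\le NJ(\emptyset)+\beta T+M\le Nt+M.$$

This gives both bounds on $\bar r$. Finally, conditional independence gives

$$\operatorname{Var}(Z_i\mid\mathcal F)=\mathbb E\Big[\frac1{s^2n}\sum_j\mu_{ij}^2\,\Big|\,\mathcal F\Big]-r_i,\tag{4.3}$$

so $\mathbb EY_i^2=\mathbb Er_i$ by the law of total variance. ∎

We use Cramér's theorem in the form proved by Feller (1943). If $\xi_1,\xi_2,\dots$ are finitely many independent centred variables bounded by $2$, with total variance $v^2\to\infty$, then

$$\mathbb P\Big(\sum_k\xi_k>yv\Big)=\bar\Phi(y)\Big(1+O\Big(\frac{1+y^3}v\Big)\Big)\quad\text{uniformly for }0\le y\le v^{1/3}.\tag{4.4}$$

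**Lemma 2.** *On an event in $\mathcal F$ of probability tending to one,*

$$\mathbb P(Z_i-Y_i>y\mid\mathcal F)=(1+o(1))\,\bar\Phi\big(y/\sqrt{1-r_i}\big),$$

*uniformly over $0\le y\le3z$ and all $i$ with $r_i\le1-\varepsilon$. Moreover, for $i\ne j$ the events $\{Z_i>x\}$ and $\{Z_j>x\}$ have nonpositive covariance given $\mathcal F$.*

*Proof.* Hoeffding's inequality gives $\mathbb E\max_i|\sum_j\mu_{ij}^2-ns^2|=O(\sqrt{K\log K})$. By (4.3), conditional Jensen and Markov's inequality, whp $\operatorname{Var}(Z_i\mid\mathcal F)=1-r_i+O(K^{-1/3})$ for all $i$. Now apply (4.4) under the posterior. The error in the variance changes the normal tail by a factor $1+O(z^2K^{-1/3})$.

For the second claim, condition also on $\mu_{ij}$. The two events become independent. The probability of the first is nondecreasing in $\mu_{ij}$ and that of the second is nonincreasing, so the covariance is nonpositive. ∎

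Define $x(u)$ by $K\bar\Phi(x(u))=u$. Apply (4.4) and the covariance inequality under the prior. For $1/\log K\le u\le K^{1-\varepsilon/2}$, the number of scores above $x(u)$ has mean $(1+o(1))u$ and variance at most its mean. Hence, if $\kappa\le K^{1-\varepsilon}$ and $\omega\to\infty$ with $\omega\le\log K$, then whp

$$x(\omega\kappa)<Z_{(\kappa+1)}\le Z_{(\kappa)}\le x(\kappa/\omega).\tag{4.5}$$

The third lemma gives both halves of part (a). Call $i$ *quiet* if $r_i\le z^{-4/3}$ and $|Y_i|\le z^{-1/4}$, and put

$$\ell_i=zY_i-z^2r_i/2.$$

**Lemma 3.** *Fix $\kappa$ and $q\in(0,1)$. Let $D$ be an $\mathcal F$-measurable set whose members are whp all quiet, and suppose that $K^{-1}\sum_{i\in D}e^{\ell_i}\to q$ in probability. Then whp the $\kappa+1$ highest scores are distinct. The probability that $D$ contains none of the $\kappa$ highest tends to $(1-q)^\kappa$.*

*Proof.* Write $\pi_i(x)=\mathbb P(Z_i>x\mid\mathcal F)$. Choose an event $\mathcal G\in\mathcal F$, of probability tending to one, on which Lemma 2 applies, all members of $D$ are quiet, and $K^{-1}\sum_De^{\ell_i}=q+o(1)$.

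Fix $u>0$ and let $x=x(u)+O(K^{-1/2})$. Then $x=z+O((\log z)/z)$, and for quiet $i$,

$$\frac{(x-Y_i)^2}{2(1-r_i)}-\frac{x^2}2=\frac{x^2r_i/2-xY_i+Y_i^2/2}{1-r_i}=-\ell_i+o(1).$$

Lemma 2 now gives $\pi_i(x)=(1+o(1))e^{\ell_i}u/K$. Since $\ell_i\le z^{3/4}$, we have on $\mathcal G$

$$\sum_{i\in D}\pi_i(x)=qu+o(1),\qquad\max_{i\in D}\pi_i(x)\le K^{-1+o(1)}.\tag{4.6}$$

Put $U_i=K\bar\Phi(Z_i)$, and fix positive numbers $u_1,\dots,u_k$ and $w_1,\dots,w_l$. We claim that

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum\ \prod_{e=1}^k\mathbf 1\{i_e\in D,\ U_{i_e}<u_e\}\prod_{f=1}^l\mathbf 1\{U_{j_f}<w_f\}\Big]\to q^k\prod_eu_e\prod_fw_f,\tag{4.7}$$

where the sum runs over tuples of $k+l$ distinct indices.

For a given tuple, delete from each of its scores the terms involving other members of the tuple. Each $Z$ moves by $O(K^{-1/2})$, and the modified scores are independent, both under the prior and given $\mathcal F$. So for $i_1,\dots,i_k\in D$, the conditional expectation of the summand lies between the two values of

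$$\prod_e\pi_{i_e}(x(u_e)\pm\delta)\cdot\mathbb P\big(Z_{j_f}>x(w_f)\pm\delta\text{ for all }f\mid\mathcal F\big),$$

where $\delta=O(K^{-1/2})$. By (4.6), summing the first factor over the $i_e$ gives $q^k\prod_eu_e+o(1)$, uniformly in the $j_f$.

What remains is $\mathbb E[\mathbf 1_{\mathcal G}M_\pm]$, where $M_\pm$ counts the tuples $(j_f)$ that satisfy the displayed inequalities. The same deletion under the prior shows that $\mathbb EM_\pm\to\prod_fw_f$. It also shows that the number of scores above any level $x(w)-\delta$ has bounded moments of every order, so $\mathbb EM_\pm^2=O(1)$. By Cauchy–Schwarz we may drop $\mathbf 1_{\mathcal G}$, and (4.7) follows.

Taking linear combinations, we may replace $[0,u_e)$ and $[0,w_f)$ by arbitrary bounded intervals. We may also require $j_f\notin D$, which multiplies the limit by $(1-q)^l$. The resulting limits are the joint factorial moments of two independent Poisson processes on $[0,\infty)$, with rates $q$ and $1-q$. By the method of moments, the point processes $\{U_i:i\in D\}$ and $\{U_i:i\notin D\}$ converge jointly to these.

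In the limit all points are distinct. Each of the first $\kappa$ belongs to the second process with probability $1-q$, independently of the others. ∎

**Proof of Theorem 1.**

*(a) No policy does better.* Since $\gamma(t)\ge\gamma_0t$, Lemma 1 applies with $t=T/(\gamma_0N)=(2c+o(1))/z^2$. Thus $\bar r$ and $K^{-1}\sum_iY_i^2$ are both $O_P(z^{-2})$.

Let $G$ be the set of quiet alternatives that are not selected. By Markov's inequality, its complement has size $O_P(Kz^{-2/3})$. Using $\sum_iY_i=0$ and Cauchy–Schwarz,

$$\frac1K\Big|\sum_{i\in G}Y_i\Big|=\frac1K\Big|\sum_{i\notin G}Y_i\Big|=O_P(z^{-4/3}).$$

Therefore

$$\frac1K\sum_{i\in G}\ell_i\ge-z^2\bar r/2-o_P(1)\ge-c-o_P(1).$$

Jensen's inequality gives $K^{-1}\sum_Ge^{\ell_i}\ge e^{-c}-o_P(1)$.

Fix $0<q<e^{-c}$. Each weight $e^{\ell_i}/K$ with $i\in G$ is at most $K^{-1+o(1)}$. Adding members of $G$ one at a time therefore yields a set $D\subseteq G$ whose total weight tends to $q$. In the absence of ties, a correct selection requires $D$ to miss the top $\kappa$. Lemma 3 gives $\limsup\mathrm{PCS}^*\le(1-q)^\kappa$. Now let $q\uparrow e^{-c}$.

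*(a) The limit is attained.* Fix $\eta>0$ and a rule $\nu$ revealing some $\rho>0$ at cost $\mathbb E\nu\le(1+\eta)\gamma_0\rho$. Run Bankroll Screening with stake $c'=c/(1+2\eta)$. At all times

$$W_i=c'+zY_i-\frac{z^2\rho k_i}{2n}.$$

One match changes a bankroll by at most $\delta=O(z/\sqrt K)$, so always $W_i\ge-\delta$. After $M$ matches, $\sum_iW_i=Kc'-Mz^2\rho/n$. Hence

$$M\le\frac{(c'+\delta)N}{\rho\log K}.$$

Each match uses a new pair. By the law of large numbers, whp screening takes at most $(1+\eta+o(1))c'\gamma_0N/\log K$ samples. This leaves a constant fraction of $T$ unspent.

At most $2M/d=O(Kz^{-1/2})$ alternatives reach the cap. Those still active at the end have all met one another, so there are at most $d$ of them. Thus $|A|=o(K)$.

Let $D$ be the complement of $A$. Along the matches of $i$, the variables $m_{ij}^2-\rho s^2$ are bounded martingale differences. The maximal Azuma inequality and a union bound show that whp $r_i=\rho k_i/n+O(K^{-1/3})$ for all $i$. For $i\in D$ we have $-\delta\le W_i\le0$, and so

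$$r_i=O(z^{-3/2}),\qquad |Y_i|=O(z^{-1/2}),\qquad\ell_i=-c'+o(1).$$

Lemma 3 applies with $q=e^{-c'}$. So $A$ contains the correct set with probability tending to $(1-e^{-c'})^\kappa$, and Proposition 1 finds that set with $o(T)$ further samples. We abort if the budget runs out, which has vanishing probability. Now let $\eta\downarrow0$.

*(b) Failure below the threshold.* By (2.1), after renaming $\eta$, it suffices to treat $T\le N\gamma((1-3\eta)t)$ for an arbitrarily small fixed $\eta>0$. Put $\omega=(\log\kappa)^{1/4}$.

By Lemma 1, whp $\bar r\le(1-2\eta)t$. Then at least $\eta K$ alternatives have $r_i\le(1-\eta)t$. Only $o_P(K)$ alternatives have $|Y_i|>\omega\sqrt t$, and only $o(K)$ are selected. So whp the set

$$D=\{i\text{ not selected}:\ r_i\le(1-\eta)t,\ |Y_i|\le\omega\sqrt t\}$$

has at least $\eta K/2$ members.

Let $x=x(\kappa/\omega)$, so that $x^2\sim2(1-t)\log K$, and let $y=(x+\omega\sqrt t)/\sqrt{1-(1-\eta)t}$. Since $x\omega\sqrt t=O((\log\kappa)^{3/4})$,

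$$\frac{y^2-x^2}2=\frac{(1-\eta)tx^2/2+x\omega\sqrt t+\omega^2t/2}{1-(1-\eta)t}\le(1-\eta+o(1))\log\kappa.$$

As $y=O(x)$, Lemma 2 and the usual estimate of the normal tail give

$$\sum_{i\in D}\mathbb P(Z_i>x\mid\mathcal F)\ge(1-o(1))\,|D|\,\bar\Phi(y)\ge\kappa^{\eta-o(1)}\to\infty.$$

The covariances are nonpositive, so by Chebyshev's inequality whp some $i\in D$ has $Z_i>x$. By (4.5), whp $x\ge Z_{(\kappa)}$. This $i$ belongs to every correct set, but it was not selected.

*(b) Success above the threshold.* By passing to subsequences, we may assume that $t$ converges. Take a new small $\eta>0$ and put $t'=(1+\eta)t$. There is a rule, bounded independently of $K$, that reveals exactly $t'$ at cost $(1+O(\eta))\gamma(t)$. To obtain it, run a fixed rule with a suitable probability and otherwise skip the pair. If $t\to0$, use the rule from part (a). Otherwise use a nearly cheapest rule revealing slightly more than $\lim t'$.

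With this rule, One-pass Screening whp takes $(1+O(\eta))N\gamma(t)$ samples. By Hoeffding's inequality, whp $r_i=t'+O(K^{-1/3})$ for all $i$. Since $\mathbb EY_i^2=t'$, whp $|A|\le K/\omega$.

Let $x=x(\omega\kappa)$ and $y=(x-\omega\sqrt t)/\sqrt{1-t'}$. This time

$$\frac{y^2-x^2}2\ge\frac{t'x^2/2-x\omega\sqrt t}{1-t'}\ge(1+\eta-o(1))\log\kappa.$$

For $y\ge x\ge0$ we have $\bar\Phi(y)\le\bar\Phi(x)e^{-(y^2-x^2)/2}$. By Lemma 2, the conditional expected number of discarded alternatives with score above $x$ is whp at most

$$(1+o(1))K\bar\Phi(y)\le\omega\kappa\cdot\kappa^{-1-\eta+o(1)}\to0.$$

By (4.5), whp $A$ therefore contains a correct set. Proposition 1 finds one with $o(Nt)=o(N\gamma(t))$ further samples. Since $\eta$ is arbitrary, (b) follows.

*The formula.* Any sequence of values of $\kappa$ has a subsequence that is constant or tends to infinity. In the first case, (4.2) follows by inverting the curve in (a). In the second, $-\log(1-p^{1/\kappa})=\log\kappa+O(1)$, and (4.2) follows from (b) and (2.1). ∎

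## 5. Particular Scoring Models

### 5.1. The Binary Unstructured Model

In the benchmark of Groves and Branke, each winning probability is uniform on $[0,1]$, so $s^2=1/3$. Suppose that a pair has been sampled $k$ times and its posterior mean winning probability is $P$. The next sample reveals a further fraction $12P(1-P)/(k+3)^2$ of the variance. This equals $1/3$ for the first sample and $1/6$ for the second, and is at most $3/25$ afterwards.

Every rule therefore reveals at most $\min\{\mathbb E\nu/3,\ (1+\mathbb E\nu)/6\}$. Mixtures of $\nu=0,1$ and of $\nu=1,2$ attain this bound. Hence

$$\gamma(t)=\max\{3t,\ 6t-1\}\qquad(0\le t\le1/2).$$

Table 1 lists the resulting budgets.

*Table 1: Asymptotic Bayes-optimal budget in the binary unstructured model, for fixed $p\in(0,1)$.*

| Subset size | $T^*(p)$ in round robins |
|---|---|
| $\kappa$ fixed | $-3\log(1-p^{1/\kappa})/\log K$ |
| $\kappa=\lceil K^a\rceil$, $0<a\le1/3$ | $3a$ |
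| $\kappa=\lceil K^a\rceil$, $1/3\le a<1/2$ | $6a-1$ |

POCBAm and PKG begin by sampling every pair $n_0$ times. If $n_0\ge2$, $\kappa\le K^{1/2-\varepsilon}$ and $K$ is large, this warm-up alone costs more than the whole optimal policy. For $\kappa=K^{o(1)}$ it costs more by an unbounded factor.

Uniform allocation fails altogether. A fixed number $k\ge1$ of round robins reveals the fraction $\rho=k/(k+2)<1$. Let $\kappa\le K^{1-\varepsilon}$ and $x=\sqrt{2\log(K/\kappa)}$. By (4.4), the expected number of alternatives with $Y_i>\rho^{1/4}x$ is $K(\kappa/K)^{\rho^{-1/2}+o(1)}=o(\kappa)$. So whp the selected set has a member with $Y_i\le\rho^{1/4}x$. The first such member has $Z_i=Y_i+O_P(1)$, whereas $Z_{(\kappa)}=(1+o_P(1))x$. The PCS thus tends to zero, whatever the final selection rule.

### 5.2. Random Tournaments

If $X=\mu=\pm1$, the model is a uniformly random tournament and $\gamma(t)=t$. By Theorem 1, finding a player of maximum score with probability $p$ takes

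$$(1+o(1))\binom K2\frac{\log(1/(1-p))}{\log K}$$

games. For every $0<a<1$, finding the top $\lceil K^a\rceil$ players has a sharp threshold at the fraction $a$ of all games.

### 5.3. Latent Quality

We now let the pairs be correlated through an underlying quality, in a Bayesian version of the model of Scheffé (1952):

$$\mu_{ij}=\theta_i-\theta_j+\zeta_{ij},\qquad\theta_i\sim\mathcal N(0,\tau^2),\qquad\zeta_{ij}=-\zeta_{ji}\sim\mathcal N(0,s^2).$$

Samples have additive $\mathcal N(0,\sigma^2)$ noise. Apart from skew-symmetry, all these variables are independent. The constants $s,\sigma>0$ are fixed, and $\tau=\tau_K\to0$, with $\tau=0$ allowed. Groves and Branke (2020) study the exploitation of latent quality empirically.

Put $b=K\tau^2/s^2$. This is the ratio of the score variance due to quality to that due to the interactions $\zeta_{ij}$, and it may be unbounded. Let $\gamma$ be the revelation cost of a single pair when $\tau=0$. It is the piecewise linear function with

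$$\gamma(\rho_k)=k,\qquad\rho_k=\frac{ks^2}{ks^2+\sigma^2},\qquad k=0,1,2,\dots$$

**Theorem 2.** *In this model, fix $p\in(0,1)$ and let $\kappa=K^{a+o(1)}$.*

*(a) If $0<a<1/2$, then*

$$T^*(p)\sim N\,\gamma\!\left(\frac a{1+b(1-a)}\right).$$

*(b) If $1/2<a<1$, then*

$$T^*(p)=\frac{K^{1+2a+o(1)}}{1+b}.$$

The proof is in Appendix B. Below the transition, the budget goes into ruling out ordinary alternatives, and latent quality divides the variance to be revealed per pair by $1+b(1-a)$. Above the transition, the budget goes into separating the alternatives next to the boundary. The case $\tau=0$ shows that, for a noisy Gaussian pair, the law of Theorem 1(b) fails beyond the exponent $1/2$.

## 6. Conclusion and Future Work

Under an unstructured prior with $\kappa\le K^{1/2-\varepsilon}$, the Bayesian pairwise selection problem reduces, to first order, to an optimal stopping problem for one pair. The optimal budget is the cost of revealing a specific fraction of each score's variance. That fraction is asymptotically $\log\kappa/\log K$ when $\kappa$ grows, and the same principle gives the value of weak latent quality in a Gaussian model.

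These results are asymptotic, and the error terms in our proofs decay only as powers of $\log K$ or $\log\kappa$. We have not tested the procedures empirically, and we make no claim for the population sizes used by Groves and Branke. Their BTL, SST and value-based benchmarks do not satisfy Definition 2.1.

Three cases remain open: the constant above $\kappa=\sqrt K$, the growth rate there for noisy non-Gaussian priors, and latent qualities of constant variance. In the last case the screening graph has bounded average degree, and its shape should affect the answer.

## Appendix A. Proof of Proposition 1

Let $\Delta_i$ be the distance from $Z_i$ to the $\kappa$-th largest of the other scores. We first analyse the race in a form that also serves Theorem 2.

**Lemma 4.** *Suppose that probes satisfy (4.1) with $V\ge1$. Fix $\eta\in(0,1)$ and put $g_0=K^{-\eta}/\kappa$. Suppose that an event $\mathcal E$ of probability tending to one satisfies*

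$$\sum_i\mathbb P(\Delta_i\le g,\ \mathcal E)\le K^{o(1)}\kappa g\quad\text{uniformly for }g_0\le g\le1/\log K.\tag{A.1}$$

*Then whp the following holds: if $B$ contains a correct set, the race on $B$ returns it using at most $K^{o(1)}V(|B|+\kappa^2K^{2\eta})$ probes.*

*Proof.* By (A.1), whp every $\Delta_i$ exceeds $g_0$. In particular the correct set is unique. Summing (A.1) over dyadic values of $g$ and using Markov's inequality, whp

$$\sum_{i:\ \Delta_i\le1/\log K}\Delta_i^{-2}\le\kappa^2K^{2\eta}.$$

By (4.1) and a union bound, whp every estimate in each round $k\le K$ is within $2^{-k}$ of the true score. Then the order statistics of the estimates are also within $2^{-k}$ of the true ones. By induction on the rounds, all decisions are right, and $i$ is decided by the first round with $4\cdot2^{-k}<\Delta_i$. The number of probes is therefore

$$O\Big(V\log K\sum_{i\in B}(1+\Delta_i^{-2})\Big).$$

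The terms with $\Delta_i>1/\log K$ contribute $O(|B|\log^2K)$ to the sum, and the claim follows. ∎

*The filter.* By (4.4) and (4.5), whp $Z_{(\kappa)}>x_0$, and at most $K^{1-\varepsilon/9}$ scores exceed $x_0/2$. Condition on all the $\Theta_{ij}$ and on the earlier samples, and suppose that $A$ contains a correct set. Since $x_0^2\ge\varepsilon\log K$, an error greater than $x_0/4$ in round $k$ has probability at most $2(2\kappa)^{-c_1k/\sqrt\alpha}$, for a constant $c_1>0$. As $\alpha\to0$, a union bound over $\kappa$ alternatives and all rounds shows that a given correct set in $A$ survives whp.

An alternative with $Z_i\le x_0/2$ survives each round with probability at most $1/2$. So whp no such alternative reaches $B$, and their expected total cost is

$$O\big(\sqrt\alpha\,K^2\log(2\kappa)/\log K\big).$$

By Markov's inequality this cost is whp $o(K^2\log(2\kappa)/\log K)$. The other alternatives cost at most $K^{2-\varepsilon/9+o(1)}$ samples, and $|B|\le K^{1-\varepsilon/9}$. In the noise-free case, at most $K|B|$ further samples complete the selection.

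*The race.* Now let $\kappa\le K^{1/2-\varepsilon}$. We verify (A.1) with $\eta=\varepsilon/2$, for which $g_0\ge K^{-1/2}$. Let $x_1=x(\kappa\log K)$ and $\mathcal E=\{Z_{(\kappa+1)}>x_1\}$. This event holds whp by (4.5).

Delete from every other score its term involving $i$, and let $Q_i$ be the $\kappa$-th largest of the results. Then $Q_i$ is independent of $Z_i$. It is within $\delta=1/(s\sqrt n)=O(g)$ of the $\kappa$-th largest of the other scores. On $\mathcal E$ we have $Q_i\ge x_1-\delta$, so

$$\mathbb P(\Delta_i\le g,\ \mathcal E)\le\sup_{w\ge x_1-\delta}\mathbb P(|Z_i-w|\le g+\delta).$$

For $w\le3z$, write the last probability as a difference of two tails and apply (4.4). Since $zg\to0$, the result is

$$O\big((zg+z^3K^{-1/2})\,\bar\Phi(x_1)\big)\le K^{o(1)}\kappa g/K.$$

For $w>3z$, the probability is at most $\mathbb P(Z_i>2z)\le K^{-3}$, which is smaller still. This proves (A.1). By Lemma 4 with $V=O(K)$, the race whp succeeds at cost $K^{2-\varepsilon/9+o(1)}$. ∎

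## Appendix B. Proof of Theorem 2

In this appendix, put $Z_i=S_i/(s\sqrt{K(1+b)})$ and $Y_i=\mathbb E[Z_i\mid\mathcal F]$. Let $\Pi=I-\mathbf 1\mathbf 1^{\mathsf T}/K$. The prior covariance of $Z$ is $\Pi$, so we may write $Z=\Pi G$ with $G$ a standard normal vector. The scores thus have the same differences as i.i.d. normal variables, and

$$Z_{(\kappa)}=(\sqrt{1-a}+o_P(1))\,z.$$

Define

$$\psi(R)=\frac{(1+b)R}{1+bR},\qquad R^*=\frac a{1+b(1-a)},$$

so that $\psi(R^*)=a$. We have $\psi/(1-\psi)=(1+b)R/(1-R)$. Hence for each small $\eta>0$ there is a small $\eta'>0$, independent of $b$, such that

$$\psi((1-\eta)R^*)\le a-\eta',\qquad\psi((1+\eta)R^*)\ge a+\eta'.$$

If the pair $\{i,j\}$ receives $k_{ij}$ samples, write $\rho_{ij}=\rho_{k_{ij}}$ and $R_i=n^{-1}\sum_j\rho_{ij}$. Let $\bar X_{ij}$ be its sample mean, taken to be $0$ if $k_{ij}=0$.

*The race.* Whp $\max_{i,j}|\mu_{ij}|=O(\sqrt{\log K})$. Probes rescaled to estimate $Z_i$ then satisfy (4.1) with $V=O(K\log K/(1+b))$.

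Let $\mathcal E=\{G_{(\kappa+1)}>x(\kappa\log K)\}$. Each $G_i$ is independent of the other coordinates, and its density is at most $K^{o(1)}\kappa/K$ above $x(\kappa\log K)-1/\log K$. So (A.1) holds for every $\eta$. By Lemma 4, the race on a set $B$ containing the correct set whp succeeds at cost

$$\frac{K^{1+o(1)}}{1+b}\,\big(|B|+\kappa^2K^{2\eta}\big).\tag{B.1}$$

Taking $B$ to be all the alternatives proves the upper bound in (b).

*Upper bound in (a).* Let $R=(1+\eta)R^*$, and choose $k$ with $\rho_k\le R<\rho_{k+1}$. Since $\tau\to0$, we have $nR\asymp K/(1+b)\to\infty$. Give $k+1$ samples to each edge of a regular graph, and $k$ samples to every other pair. Take the degree to be an even number within $2$ of $n(R-\rho_k)/(\rho_{k+1}-\rho_k)$. Then $R_i=(1+o(1))R$ for all $i$, and the cost is $(1+o(1))N\gamma(R)$.

Let $H_i=\sum_j\rho_{ij}\bar X_{ij}$ and $Q=nR_i$. Using $s^2+\sigma^2/k=s^2/\rho_k$ and $\tau\to0$, we obtain

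$$\operatorname{Var}H_i=Q^2\tau^2+Qs^2+\tau^2\sum_j\rho_{ij}^2=(1+o(1))\,Qs^2(1+bR_i),$$

$$\operatorname{Cov}(H_i,S_i)=Qs^2(1+b),\qquad\operatorname{Var}S_i=ns^2(1+b).$$

The squared correlation of $H_i$ and $Z_i$ is therefore $\psi(R)+o(1)$. Write $Z_i=\hat Z_i+e_i$, where $\hat Z_i$ is the regression of $Z_i$ on $H_i$. Then $\operatorname{Var}\hat Z_i\le1$ and $\operatorname{Var}e_i\le1-a-\eta'/2$.

For a small $\delta>0$, retain $B=\{i:\hat Z_i>\delta z\}$. Whp $|B|\le K^{1-\delta^2/2}$. Also whp, a discarded member of the top set would need $e_i\ge(\sqrt{1-a}-2\delta)z$. By a union bound, the probability that any $e_i$ is this large is at most

$$K^{1-(\sqrt{1-a}-2\delta)^2/(1-a-\eta'/2)},$$

which tends to zero when $\delta$ is small. Since $a<1/2$, the cost (B.1), with a small enough exponent $\eta$ there, is $o(K^2/(1+b))=o(N\gamma(R^*))$. Now let $\eta\downarrow0$ and use (2.1).

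*Lower bound in (a).* Suppose that $T\le N\gamma((1-2\eta)R^*)$. Since $\gamma$ is convex and strictly increasing with $\gamma(\rho_k)=k$, the average of the $R_i$ is at most $(1-2\eta)R^*$ on every sample path. So at least $\eta K$ alternatives have $R_i\le(1-\eta)R^*$.

Under any policy the posterior of $Z$ is Gaussian. Its covariance $\Sigma$ is that of the fixed design with the realised counts, so $\Sigma\preceq I$.

To bound $\Sigma_{ii}$ from below, reveal every $\theta_j$ with $j\ne i$, and put $b'=n\tau^2/s^2$. Each sampled pair $\{i,j\}$ now measures $\theta_i$ with variance $s^2/\rho_{ij}$, so $\theta_i$ has posterior variance $\tau^2/(1+b'R_i)$. Given $\theta_i$ as well, $S_i$ has variance $ns^2(1-R_i)$, and its conditional mean has slope $n(1-R_i)$ in $\theta_i$. Therefore

$$\operatorname{Var}(S_i\mid\mathcal F)\ge ns^2(1-R_i)+\frac{n^2(1-R_i)^2\tau^2}{1+b'R_i}=ns^2(1+b')\,\frac{1-R_i}{1+b'R_i}.$$

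It follows that $\Sigma_{ii}\ge(1-o(1))(1-\psi(R_i))$.

Since $\mathbb E\sum_iY_i^2\le K$, whp at least $\eta K/2$ unselected alternatives have both $\Sigma_{ii}\ge1-a+\eta'/2$ and $|Y_i|\le\sqrt z$. Also $\sum_j\Sigma_{ij}^2\le1$, so each row of $\Sigma$ has only boundedly many entries above $\eta'/4$. We can thus greedily choose a set $D$ of $\Omega(K)$ of these alternatives whose pairwise covariances are at most $\eta'/4$.

The residuals $Z_i-Y_i$, $i\in D$, have pairwise differences with variance at least $2v$, where $v=1-a+\eta'/4$. By the Sudakov–Fernique inequality, their expected maximum is at least that of $|D|$ independent $\mathcal N(0,v)$ variables. By Gaussian concentration, their maximum is within $O_P(1)$ of its mean. See Adler and Taylor (2007, Chapter 2) for both facts. So whp

$$\max_{i\in D}Z_i\ge(\sqrt v-o(1))\,z>Z_{(\kappa)},$$

and the selection is wrong. Now let $\eta\downarrow0$.

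*Lower bound in (b).* Fix $0<\eta<a-1/2$, and suppose that $T\le K^{1+2a-3\eta}/(1+b)$. Let $\xi$ be uniform on $\{\pm1\}^K$ and independent of everything else. Put

$$g=K^{-a+\eta},\qquad h=gs\sqrt{(1+b)/K},\qquad\mu^\xi_{ij}=\mu_{ij}+h(\xi_i-\xi_j).$$

Decompose $\mu_{ij}=(S_i-S_j)/K+C_{ij}$. The matrix $C$ is the orthogonal projection of $\zeta$ onto the skew-symmetric matrices with zero row sums, and it is independent of $S$. Passing to $\mu^\xi$ leaves $C$ unchanged and replaces $Z$ by $Z+g\Pi\xi$.

Given $\xi$, the Kullback–Leibler divergence between the laws of $\mu^\xi$ and $\mu$ is therefore at most $Kg^2/2\to0$. Given $\mu$ and $\xi$, the divergence between the policy's transcripts under $\mu^\xi$ and under $\mu$ is at most $2Th^2/\sigma^2=O(K^{-\eta})$. Two applications of Pinsker's inequality give

$$\mathrm{PCS}=\mathbb P(\hat I\text{ is correct for }\mu^\xi)+o(1),$$

where $\hat I$ is the output obtained from samples of $\mu$. In particular, $\xi$ is independent of $(\mu,\hat I)$.

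Let $m=\lceil\log K\rceil$. The values $\bar\Phi(G_{(k)})$ are uniform order statistics. Those with $k=\kappa-m+1$ and $k=\kappa+m$ differ by $O_P(m/K)$, and whp both lie in $[\kappa/(2K),1/2]$. On the corresponding range the normal density is $\Omega(\kappa/K)$. Hence whp

$$Z_{(\kappa-m+1)}-Z_{(\kappa+m)}=O_P(m/\kappa)<2g.$$

At least $m$ alternatives outside $\hat I$ have score at least $Z_{(\kappa+m)}$. At least $m$ alternatives inside $\hat I$ have score at most $Z_{(\kappa-m+1)}$. With probability at least $1-2^{1-m}$, some alternative of the first kind has $\xi_i=1$ and some alternative of the second kind has $\xi_j=-1$. Under $\mu^\xi$ the first then has the higher score, so $\hat I$ is not correct. Thus $\mathrm{PCS}\to0$. Since $\eta$ is arbitrary, (b) follows. ∎
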